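# Two Stage Median Regression and Roth's Theorem on Arithmetic Progressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimator of $\beta_0$ in $Y=g(X)+Z'\beta_0+\varepsilon$ that removes $g$ by subtracting cell means and then runs a median regression. There are $n$ cells of fixed size $T$. The errors are i.i.d., independent of the regressors, and symmetric if an intercept is fitted. The estimator is root $n$ consistent for every error density. Yet its worst case rate, over error laws that put half their mass on some unit interval, is $n^{-1/(2(T-1))+o(1)}$. For $T=3$ we find this rate up to a constant factor: it is the reciprocal of the length of the shortest interval containing $n^{1/4}$ integers with no three in arithmetic progression. That it is $o(n^{-1/4})$ is therefore equivalent to Roth's theorem. We also find the worst case rate when the loss is smoothed by a nonnegative kernel, for which a fixed bandwidth restores root $n$. Higher order kernels have the opposite effect. For $T\ge3$ and bandwidth $h=n^{-a}$ with $0<a<1/2$, the worst case error of the vector of intercept and slopes is $h^{1/(T-1)+o(1)}$.

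**JEL codes:** C14, C21, C23. **Key words:** Median Regression, Demeaning, Smoothing, Worst Case Rate, Roth's Theorem.

## 1 Introduction

Median regression (Koenker and Bassett 1978) needs no moments, but it needs errors near their median. When the error density vanishes there, the root $n$ rate can be lost (Knight 1998). Rank methods are safer. Hodges and Lehmann (1956) showed that the efficiency of the Wilcoxon test relative to the $t$ test never falls below $108/125$.

For the partially linear quantile model, efficient estimators were given by Lee (2003). Krief (2009) proposed a different two stage procedure. It subtracts conditional *means* given $X$, as in Robinson (1988), and then minimizes a check function smoothed by a higher order kernel, as in Horowitz (1998). With discrete $X$, the first stage amounts to subtracting cell means. His analysis lets the cells grow and assumes a smooth error density that is positive at the quantile. Canay (2011) also uses means to remove cell effects before a quantile regression.

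When the cells are small, demeaning changes the law of the error. With two observations per cell one obtains a pairwise difference estimator (see Honoré and Powell 1994), which inherits the Hodges–Lehmann bound. It is natural to ask what protection remains with three or more. How slow can the error law make the demeaned estimator, and does smoothing help?

In this paper we answer both questions for cells of fixed size and i.i.d. errors. The answer is arithmetic. A demeaned error vanishes when one error is the average of the others, so in a cell of three the estimator draws its precision from three term progressions among the errors. Every density supplies enough of these for root $n$ consistency. The least favorable laws sit on the largest sets with no progression.

To our knowledge, neither these rates nor the connection has appeared before. The combinatorial tools are borrowed. We use the construction of Behrend (1946), the bound of Kelley and Meka (2023) as improved by Bloom and Sisask (2023), the averaging argument of Varnavides (1959), and the standard method of sampling and deletion. Fox, Pham and Zhao (2021) study which linear equations can have unusually few solutions in a set.

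Sections 2–5 define the rate, the estimator and the model. Section 6 treats the unsmoothed estimator, Section 7 treats smoothing, and Section 8 allows continuous $X$. All proofs are in the Appendix.

## 2 The Worst Case Rate

Let $\mathcal F$ be the set of laws that give mass at least $1/2$ to some interval of length one. This only fixes the scale. It includes every law with variance at most $1/8$.

**Definition**

*A sequence $\delta_n$ is the worst case rate of $\hat\beta$ if:*

*(U) for every $C_n\to\infty$, $\ \sup_{F\in\mathcal F}P_F(\|\hat\beta-\beta_0\|>C_n\delta_n)\to0$;*

*(L) for every $c_n\to0$, $\ \inf_{F\in\mathcal F}P_F(\|\hat\beta-\beta_0\|\le c_n\delta_n)\to0$.*

**Comments:**

The definition determines $\delta_n$ up to constant factors. To describe it, write $[N]=\{1,\dots,N\}$. Let $r_3(N)$ be the largest size of a subset of $[N]$ with no three distinct elements in arithmetic progression, and put
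$$\ell(m)=\min\{N:\ r_3(N)\ge m\}.$$
Roth (1953) proved that $r_3(N)=o(N)$. For $N\ge2$,
$$Ne^{-C\sqrt{\log N}}\le r_3(N)\le Ne^{-c(\log N)^{1/9}}.\tag{I}$$
The left side is due to Behrend (1946), and the right side is Theorem 1 of Bloom and Sisask (2023). The upper bound has since been sharpened by Raghavan (2026). Any improvement of (I) passes directly into our rates.

## 3 Motivation

The first demeaned error in a cell is $e=L(\varepsilon_1,\dots,\varepsilon_T)/T$, where
$$L(x_1,\dots,x_T)=(T-1)x_1-x_2-\dots-x_T.$$
Put $p_F(\delta)=P(|e|\le\delta)$. At distance $\delta$ from $\beta_0$, the expected score of the median regression is roughly $np_F(\delta)$, while its noise is of order $\sqrt n$. The error should thus be the $\delta$ at which $p_F(\delta)\approx n^{-1/2}$.

To make $p_F(\delta)$ small, one places the errors on a grid so that $L=0$ is rarely solved. For a law $\mu$ on $[N]$, let $\Lambda(\mu)$ be the probability that $T$ independent draws satisfy $L=0$. Define
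$$\Lambda_T(N)=\min_\mu\Lambda(\mu),\qquad N_n=\min\{N:\ \Lambda_T(N)\le n^{-1/2}\}.$$
We will show that no error law does materially more harm than the best grid.

## 4 The Estimation Strategy

We observe
$$Y_{it}=g(X_{it})+Z_{it}'\beta_0+\varepsilon_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T.$$
Let $y_{it},z_{it},e_{it}$ be the deviations of $Y_{it},Z_{it},\varepsilon_{it}$ from their means in cell $i$. The estimator $\hat\theta$ is any measurable global minimizer of
$$\sum_{i,t}\rho_h(y_{it}-w_{it}'\theta),\qquad \rho_h(u)=\int|u+hv|K(v)\,dv.\tag{II}$$
The kernel $K$ is even, continuous, supported on $[-1,1]$, and integrates to one. Thus $\rho_0(u)=|u|$. Also $\rho_h(u)=|u|$ for $|u|\ge h$, and $|\rho_h(u)-|u||\le Ch$ for all $u$. For $h>0$ we have $\rho_h''(u)=2K(u/h)/h$.

We treat two versions, and write $\hat\beta$ for the slope part of $\hat\theta$.

- **(A)** $w_{it}=z_{it}$ and $\theta_0=\beta_0$.
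- **(B)** $w_{it}=(1,z_{it}')'$ and $\theta_0=(0,\beta_0')'$.

Version (B) with a higher order kernel is the criterion of Krief (2009) at the median. In version (A) the residuals sum to zero in each cell, so the check functions of all quantile levels give the same estimator.

We use the following notation.

1. $K$ is *convexifying* if $K\ge0$ and $K(0)>0$. It is *of higher order* if $\int v^2K(v)\,dv=0$, as are all the kernels in Krief (2009).
2. $c$ and $C$ are positive constants that may depend on $T$, $K$ and the design, but not on $n$ or $F$ unless $F$ is fixed.
3. $a_n\asymp b_n$ means that $c\le a_n/b_n\le C$ for large $n$.
4. For a random variable $x$, $L(x)$ is $L$ applied to $T$ independent copies of $x$.

## 5 The Model

**Assumption 1:** $T\ge2$ is fixed. The regressors are nonrandom, and $X_{it}$ is constant within each cell. The function $g$ is arbitrary.

**Assumption 2:** The $z_{it}$ are bounded, and $S_n=n^{-1}\sum_{i,t}z_{it}z_{it}'\to S$, which is positive definite.

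**Assumption 3:** The $\varepsilon_{it}$ are i.i.d. with law $F$. In version (B), $F$ is symmetric about some point, and $\mathcal F$ is restricted to such laws.

**Comments:**

Random regressors independent of the errors are handled by conditioning. We assume no moments, no density and no positivity at the median. Assumptions 1–3 are in force in Sections 6 and 7, and the results cover both versions unless stated otherwise.

## 6 Results

In this section $h=0$.

**Proposition 1 (a fixed density)**

*(i) If $F$ has a nonzero absolutely continuous part, then $\hat\theta-\theta_0=O_p(n^{-1/2})$.*

*(ii) If $F$ has a density $f\in L^2$, then $e$ has a continuous density $\psi$ with $\psi(0)>0$, and*
$$\sqrt n(\hat\beta-\beta_0)\rightsquigarrow\mathcal N\Big(0,\frac{\gamma}{4\psi(0)^2}S^{-1}\Big),\qquad \gamma=2P(e_{11}e_{12}<0)\ge 4/T.$$
*For $T=3$ the covariance is $S^{-1}/(27J(f)^2)$, where*
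$$J(f)=\iint f(x-y)f(x)f(x+y)\,dx\,dy.$$

**Comments:**

Demeaning removes the need for a positive density at the median. If $f$ has variance $\sigma^2$, the efficiency relative to least squares on the demeaned data is $8\sigma^2(\int f^2)^2$ for $T=2$. The inequality of Hodges and Lehmann bounds this below by $72/125$. For $T=3$ the efficiency is $27\sigma^2J(f)^2$, and $J(f)$ is the weighted count of three term progressions.

**Proposition 2 (the worst case rate)**

*The worst case rate of $\hat\beta$ is $1/N_n$. Property (U) holds for all of $\hat\theta$. In (L) the laws can be taken symmetric, with densities supported in $[-1/2,1/2]$.*

**Corollary 1**

*(i) For $T=2$ the worst case rate is $n^{-1/2}$.*

*(ii) For $T=3$ it is $1/\ell(n^{1/4})$.*

*(iii) For every $T\ge3$ and large $n$,*
$$n^{-\frac1{2(T-1)}}e^{-C\sqrt{\log n}}\ \le\ \frac1{N_n}\ \le\ n^{-\frac1{2(T-1)}}e^{-c(\log n)^{1/9}}.$$

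**Comments:**

Roth's theorem says exactly that $\ell(m)/m\to\infty$. By (ii), it is equivalent to the statement that with cells of three, $\hat\beta-\beta_0=o_p(n^{-1/4})$ uniformly over $\mathcal F$. Moreover, finding the worst case rate up to constants is the same problem as finding $\ell(m)$ up to constants.

The laws in Proposition 2 change with $n$. The next result shows that the exponent does not depend on this freedom.

**Proposition 3 (a single law)**

*Let $T\ge3$. There is a symmetric law $F$ on $[-1/2,1/2]$ such that, in version (A),*
$$\frac{\log\|\hat\beta-\beta_0\|}{\log n}\to-\frac1{2(T-1)}\quad\text{in probability.}$$

This law is singular, by Proposition 1. Bounding the density limits the damage, but only weakly.

**Proposition 4 (bounded densities)**

*Let $T=3$. Let $\mathcal V(M)$ be the supremum of the variance factor $1/(27J(f)^2)$ over laws in $\mathcal F$ with density $f\le M$. For large $M$,*
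$$e^{c(\log M)^2}\le \mathcal V(M)\le e^{C(\log M)^9}.$$

**Comments:**

The worst asymptotic variance is finite for each $M$, but grows faster than any power of $M$. The upper bound is Varnavides' argument applied to the formula in Proposition 1.

## 7 Bandwidth Selection

Smoothing the check function is usually justified by refinements of the distribution theory (Horowitz 1998; Fernandes, Guerre and Horta 2021). After demeaning it changes the worst case rate itself. The direction of the change depends on the kernel.

**Proposition 5 (nonnegative kernels)**

*Let $K$ be convexifying, let $h=h_n\in(0,1]$, and put $\bar N=\min\{N_n,\lceil1/h\rceil\}$. The worst case rate of $\hat\beta$ is*
$$\delta_n=\frac1{\sqrt n\,\bar N\,\Lambda_T(\bar N)},$$
*and (U) holds for all of $\hat\theta$. For $T=3$, $\ \delta_n\asymp r_3(\bar N)^2/(\bar N\sqrt n)$.*

**Comments:**

A fixed $h$ gives a loss of the type of Huber (1964) and the rate $n^{-1/2}$, uniformly over $\mathcal F$. So the slow rates of Section 6 belong to the estimator and not to the model. If $h=n^{-a}$ with $0<a<1/(2(T-1))$, the rate is $n^{-1/2+a(T-2)+o(1)}$.

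**Proposition 6 (higher order kernels)**

*Let $T\ge3$, let $K$ be of higher order, and let $h=n^{-a}$ with $0<a<1/2$.*

*(i) For some $C$, $\ \sup_{F\in\mathcal F}P_F(\|\hat\theta-\theta_0\|>Ch^{1/(T-1)})\to0$.*

*(ii) Suppose that some fixed $v^\circ\ne0$ satisfies $w_{it}'v^\circ\in\{-1,0,1\}$ for all $i,t$. This always holds in version (B). Then there are symmetric laws $F_n$ on $[-1/2,1/2]$ with*
$$P_{F_n}\big(\|\hat\theta-\theta_0\|\ge h^{1/(T-1)}e^{-C\sqrt{\log n}}\big)\to1.$$

**Comments:**

In version (B) the bound concerns the whole vector, and the error may lie in the intercept. In version (A) it concerns the slope, for instance when $Z$ takes the values $-1,0,1$ in each cell of three.

A higher order loss dips below $|u|$ somewhere in $(-h,h)$. The global minimizer can then travel much farther than $h$ in order to place many residuals in that dip.

The simulations of Krief (2009) use $h$ of order $n^{-1/7}$. With this bandwidth, cells of three and version (B), the worst case errors of $\hat\theta$ are as follows, up to factors $n^{o(1)}$.

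| Loss | Worst case error |
|---|---|
| Nonnegative kernel | $n^{-5/14}$ |
| No smoothing | $n^{-1/4}$ |
| Higher order kernel | $n^{-1/14}$ |

## 8 Generalization and Discussion

The cells may also be blocks of neighboring values of a continuous $X$. Put
$$\Delta_{it}=g(X_{it})-T^{-1}\sum_sg(X_{is}),\qquad \eta=\max_{i,t}|\Delta_{it}|.$$

**Corollary 2**

*Propositions 1 and 2 and Corollary 1 remain true if the constancy of $X$ within cells is replaced by $\eta=o(n^{-1/2})$.*

**Comments:**

This covers blocks of $T$ consecutive values of a scalar $X$ with spacings $O(\log n/n)$, when $g$ is Hölder with exponent above $1/2$.

Our results do not cover growing cells, overlapping kernel weights in the first stage, or an intercept at a quantile other than the median. In particular, they do not conflict with the limit theory of Krief (2009), which concerns a fixed smooth density and a consistent first stage.

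## 9 Conclusion

In small cells with i.i.d. errors, median regression after demeaning is root $n$ consistent for every density, but not uniformly once $T\ge3$. Its worst case is set by an extremal problem on linear equations, which for $T=3$ is Roth's. A nonnegative kernel with a fixed bandwidth removes the difficulty, while a higher order kernel can aggravate it. We leave open the worst case under unequal first stage weights, and the exact subpolynomial factor in Proposition 6.

## 10 Appendix

The lemmas are stated and proved at the end. The vector $\hat v=\hat\theta-\theta_0$ minimizes
$$Q(v)=\sum_{i,t}\rho_h(e_{it}+\Delta_{it}-w_{it}'v).$$
We have $\eta=0$ except in Corollary 2, where $h=0$. That corollary is proved by carrying $\eta$ through the proofs of Propositions 1 and 2.

By Assumption 2, $\|w_{it}\|\le B$ for some $B$. Also $H_n=n^{-1}\sum w_{it}w_{it}'\to H$, where $H=S$ in version (A) and $H=\operatorname{diag}(T,S)$ in version (B). So $H_n\succeq\lambda I$ for some $\lambda>0$ and all large $n$.

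For an odd function $\phi$ with $|\phi|\le1$, put $W(\phi)=\sum w_{it}\phi(e_{it})$. It has mean zero, because $\sum_tz_{it}=0$ and, in version (B), $e$ is symmetric. The cells are independent, so $E\|W(\phi)\|^2\le Cn$. By exchangeability within cells, the slope block $W_z(\phi)$ has covariance $n\gamma(\phi)S_n$, where
$$\gamma(\phi)=\tfrac12E\{\phi(e_{11})-\phi(e_{12})\}^2.$$
The summands are bounded. Hence, for any sequences of laws and functions along which $\gamma(\phi)$ stays away from zero, Lindeberg's theorem gives
$$W_z(\phi)/\sqrt{n\gamma(\phi)}\rightsquigarrow\mathcal N(0,S).\tag{III}$$

### Proposition 1

(i) By Lemma 2(c), $p_F(\delta)\ge c\delta$ for small $\delta$. Lemma 3(a) with $\delta=A/\sqrt n$ gives $P(\|\hat v\|>CA/\sqrt n)\le C/A^2$ for large $n$.

(ii) The variable $e$ is a sum of at least two independent variables with $L^2$ densities, so $\psi$ is bounded and continuous. Lemma 2(c) gives $\psi(0)>0$.

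The $e_{1t}$ are almost surely nonzero and sum to zero. Hence at least $T-1$ of the $\binom T2$ pairs have opposite signs, and $\gamma(\operatorname{sgn})=2P(e_{11}e_{12}<0)\ge4/T$. Lemma 4 now gives the limit.

For $T=3$, exactly two of the three pairs have opposite signs, so $\gamma=4/3$. The density of $L(\varepsilon)$ at zero is $J(f)$, so $\psi(0)=3J(f)$. ∎

### Propositions 2 and 5

Allow $h=0$, with $\bar N=N_n$ in that case. Put $\tau_n=\sqrt n\Lambda_T(\bar N)$, so that $\delta_n=1/(\bar N\tau_n)$. By Lemma 1(a,b) and the minimality of $N_n$,
$$\Lambda_T(\bar N)\ge\Lambda_T(N_n)\ge2^{-T}\Lambda_T(\lceil N_n/2\rceil)>2^{-T}n^{-1/2}.\tag{IV}$$
Thus $\tau_n\ge2^{-T}$. If $\bar N=N_n$, then also $\tau_n\le1$, so $\delta_n\asymp1/N_n$. Proposition 2 is therefore the case $h=0$. The formula for $T=3$ in Proposition 5 follows from Lemma 1(c).

We also have $h\le2/\bar N$. Lemma 1(a) gives $\bar N\le\lceil\sqrt n\rceil$ and $\delta_n\ge n^{-1/2}$. It suffices to prove (U) and (L) along a further subsequence of any given subsequence.

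**Step 1: (U).** Take any $F_n\in\mathcal F$. We may assume that $\tau_n$ is bounded or tends to infinity.

Suppose that $\tau_n$ is bounded. Then $\bar N\to\infty$ and $\delta_n\asymp1/\bar N$, and we may assume $C_n\le\bar N$. Put $N=\lceil\bar N/\sqrt{C_n}\rceil$. Since $\bar N/N\to\infty$, iterating the second inequality of Lemma 1(b) gives $\sqrt n\Lambda_T(N)\to\infty$. By Lemma 2(a), $\sqrt n\,p_{F_n}(1/N)\to\infty$. Also $h+\eta\le1/N$ for large $n$. Lemma 3(a) yields $\|\hat v\|\le C/N=o(C_n\delta_n)$ with probability tending to one.

Suppose that $\tau_n\to\infty$. Then $h>0$ and $\bar N=\lceil1/h\rceil$. With $\kappa$ as in Lemma 3(b), Lemmas 2(a) and 1(b) give $p_{F_n}(\kappa h/2)\ge c\Lambda_T(\bar N)$. Lemma 3(b) yields $\hat v=O_p(h/\tau_n)=O_p(\delta_n)$.

**Step 2: (L).** If $h$ stays away from zero, then $\delta_n\asymp n^{-1/2}$, and Lemma 4 for a fixed normal law in $\mathcal F$ suffices. So let $h\to0$, which gives $\bar N\to\infty$.

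Put $N=\lfloor c_0\bar N\rfloor$, with a small constant $c_0$ chosen below. By Lemma 1(b), $\Lambda_T(N)\asymp\Lambda_T(\bar N)$. Let $k_n\to\infty$ so slowly that
$$c_nk_n\to0,\qquad \sqrt n\,\eta k_n\to0,\qquad k_n\Lambda_T(N)\le1.$$
The function $\Lambda$ is continuous, and it equals one at a point mass. Hence some law $\mu$ on $[N]$ has $\Lambda(\mu)=k_n\Lambda_T(N)$.

Draw independently $x\sim\mu$, a fair sign $\xi$, and $U$ uniform on $[-1/(8T),1/(8T)]$. Set
$$y=\xi(x+TN),\qquad \varepsilon=(y+U)/D,\qquad D=2(T+2)N.\tag{V}$$
This law is symmetric and has a density supported in $[-1/2,1/2]$. By Lemma 1(e), the integer $L(y)$ vanishes with probability $2^{1-T}\Lambda(\mu)$.

The density $\chi$ of $L(U)$ is uniformly continuous, supported in $(-1/4,1/4)$, and positive at zero. Fix $s\le1/4$ such that $\chi\ge\chi(0)/2$ on $[-s,s]$. Choose $c_0$ so that $TDh\le s$.

Let $V$ have density $K$, with $V=0$ if $h=0$. Then $TD(e+hV)=L(y)+L(U)+TDhV$. For $|TDu|\le1/2$, only $L(y)=0$ contributes to the density of $e+hV$ at $u$. That density is therefore
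$$\psi_n(u)=TD\,2^{1-T}\Lambda(\mu)\,E\chi(TDu-TDhV).\tag{VI}$$
It follows that $\psi_n(0)\asymp N\Lambda(\mu)$, and so
$$\sigma_n:=\frac1{\sqrt n\psi_n(0)}\asymp\frac{\delta_n}{k_n},\qquad D\sigma_n\asymp\frac1{k_n\tau_n}\to0.$$
By (VI), $\psi_n(\sigma_nu)/\psi_n(0)\to1$ uniformly on bounded sets. Also $\eta=o(\sigma_n)$.

With probability $2^{-T}$, the first sign in a cell is positive and all the others are negative. On that event $e_{11}\ge1/4$ and $e_{12}\le-1/(2T)$. So $\gamma(\rho_h')\ge2^{1-T}$ for large $n$.

Lemma 4 now applies. Since $c_n\delta_n/\sigma_n\to0$, it gives $P(\|\hat\beta-\beta_0\|\le c_n\delta_n)\to0$. ∎

### Corollary 1

(i) Lemma 1(a) gives $\Lambda_2(N)=1/N$.

(ii) Lemma 1(c) gives $N_n\le\ell(n^{1/4})$ and $r_3(N_n)\ge n^{1/4}/\sqrt{27}$. If $A\subset[N]$ has no progression, then neither has $A\cup(A+2N)$. Hence $r_3(3N)\ge2r_3(N)$, and $r_3(27N_n)\ge8r_3(N_n)\ge n^{1/4}$. Thus $\ell(n^{1/4})/27\le N_n\le\ell(n^{1/4})$.

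(iii) By (IV), $\Lambda_T(N_n)\asymp n^{-1/2}$. By Lemma 1(a), $\log N_n\asymp\log n$. Lemma 1(d) and (I) place $N^{T-1}\Lambda_T(N)$ between $ce^{c(\log N)^{1/9}}$ and $e^{C\sqrt{\log N}}$. Take $N=N_n$. ∎

### Proposition 3

For $j\ge1$, draw $x_j$ from a law attaining $\Lambda_T(2^j)$, and put $y_j=\xi_j(x_j+T2^j)$ with a fair sign $\xi_j$. All draws are independent. Set
$$b_j=8T(T+1)2^j,\qquad D_j=b_1\cdots b_j,\qquad \varepsilon=\sum_jy_j/D_j.$$
This law is symmetric and supported in $[-1/2,1/2]$.

We have $|L(y_j)|\le b_j/4$. If $j$ is the first index with $L(y_j)\ne0$, then
$$|L(\varepsilon)|\ge\frac1{D_j}-\frac14\sum_{i\ge j}\frac1{D_i}\ge\frac1{2D_j}.$$
By Lemma 1(d,e),
$$P\Big(|e|<\frac1{2TD_k}\Big)\le\prod_{j\le k}\Lambda_T(2^j)\le\prod_{j\le k}2^{-j(T-1)}e^{C\sqrt j}.$$
Since $\log D_k\sim k^2(\log2)/2$, it follows that $p_F(\delta)\le\delta^{T-1+o(1)}$ as $\delta\to0$.

Let $\delta=n^{-b}$ with $b>1/(2(T-1))$. If $\|\hat v\|\le\delta/B$, every residual with $|e_{it}|>\delta$ keeps its sign at $\hat v$. The condition $0\in\partial Q(\hat v)$ then gives
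$$\|W(\operatorname{sgn})\|\le2B\,\#\{(i,t):|e_{it}|\le\delta\}.$$
The right side is $o_p(\sqrt n)$. We have $\gamma(\operatorname{sgn})>0$, since otherwise all the $e_{1t}$ would have the same sign and hence vanish almost surely. So (III) shows that $P(\|\hat v\|\le\delta/B)\to0$.

If instead $0<b<1/(2(T-1))$, Lemmas 2(a) and 3(a) give $P(\|\hat v\|\le Cn^{-b})\to1$. ∎

### Proposition 4

*Lower bound on $\mathcal V$.* Use (V) with $\mu$ uniform on a largest progression-free subset of $[N]$. The density is at most $60N/r_3(N)$. By (VI) with $h=0$, $J(f)\asymp N/r_3(N)^2$. By (I), we can arrange $60N/r_3(N)\le M$ with $\log N\ge c(\log M)^2$. Then $J(f)\le CM^2/N$, which gives the bound.

*Upper bound on $\mathcal V$.* After a translation, $F([0,1])\ge1/2$. The set $G=\{x\in[0,1]:f(x)\ge1/4\}$ has probability at least $1/4$, so its length is at least $1/(4M)$. By (I), choose $N$ with $r_3(N)\le N/(16M)$ and $\log N\le C(\log M)^9$.

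Draw $x$ uniform on $[-1,1]$ and, independently, $y$ uniform on $[0,1/N]$. Let $A=\{j\in[N]:x+jy\in G\}$, so that $E\#A\ge N/(8M)$. Deleting one point from each progression in $A$ leaves a progression-free set. So $A$ contains at least $\#A-r_3(N)$ progressions, and their expected number is at least $N/(16M)$.

There are at most $N^2$ progressions in $[N]$. By a change of variables, each lies in $A$ with probability at most $(N/2)J(1_G)\le32NJ(f)$. Hence $J(f)\ge1/(512MN^2)$. ∎

### Proposition 6

**(i)** Let $\delta=h^{1/(T-1)}\ge h$ and $p=p_F(\delta)$. Lemma 2(a) gives $p\ge c\delta^{T-1}=ch$, so $\sqrt n\,p\to\infty$ uniformly over $\mathcal F$.

Write $Q_0$ for the criterion with $h=0$. Then
$$|Q(v)-Q_0(v)|\le Ch\,\#\{(i,t):|e_{it}-w_{it}'v|\le h\}.$$
For independent observations and a Vapnik–Chervonenkis class of sets, the expected supremum of the centered counts is at most $C\sqrt n$. This follows from symmetrization and the entropy bound in van der Vaart and Wellner (1996, Chapters 2.2, 2.3 and 2.6). Apply it for each $t$ to the slabs $\{(e,w):|e-w'v|\le h\}$. With Lemma 2(b), we obtain, uniformly in $F$,
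$$\sup_v|Q(v)-Q_0(v)|\le Cnhp^{1/(T-1)}+O_p(h\sqrt n).$$
Since $p\ge c\delta^{T-1}$, we have $hp^{1/(T-1)}\le C\delta p$. Also $h\sqrt n=o(n\delta p)$.

Apply Lemma 3(a) to $Q_0$. With probability tending uniformly to one, $Q(v)-Q(0)\ge np(c\|v\|-C\delta)$ for all $v$. Hence $\|\hat v\|\le C\delta$.

**(ii) Step 1: the dip.** The function
$$\rho_1(u)-|u|=\int(|v|-|u|)_+K(v)\,dv$$
is even, continuous, and zero outside $(-1,1)$. Its integral is $\int v^2K(v)\,dv=0$. It is not identically zero, because $\rho_1$ is differentiable at zero. So $\rho_1(t_*)=t_*-\omega$ for some $t_*\in(0,1)$ and $\omega>0$.

**Step 2: the law.** For a small constant $c_1$, let $N$ be the least integer with $\Lambda_T(N)\le c_1h$. Draw $x$ from a law attaining $\Lambda_T(N)$. By Lemma 1(d), $N\le h^{-1/(T-1)}e^{C\sqrt{\log n}}$.

Some integer $j$ with $|j|\le TN$ has $P(L(x)=j)\ge1/(2TN)$. Let $\zeta$ be uniform on $\{0,1\}$ and independent of $x$. Put $x'=2Tx+\zeta(1-2Tj)$, so that
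$$L(x')=2T\{L(x)-jL(\zeta)\}+L(\zeta),\qquad |L(\zeta)|<T.$$
Thus $L(x')=0$ forces $L(\zeta)=0$ and $L(x)=0$. Moreover, $L(x')=1$ whenever $L(\zeta)=1$ and $L(x)=j$.

We have $|x'|\le N'=3T^2N$. With an independent fair sign $\xi$, put
$$\varepsilon=\frac{\xi(x'+TN')}{2(T+1)N'}.$$
This law is symmetric on $[-1/2,1/2]$. The variable $e$ lies in $u\mathbb Z$, where $u=1/(2T(T+1)N')\asymp1/N$. By Lemma 1(e),
$$P(e=0)\le c_1h,\qquad P(e=u)=P(e=-u)\ge cu,$$
with $c$ independent of $c_1$. Since $T\ge3$, we have $h/u\to0$. Also $nu\to\infty$.

**Step 3: the comparison.** Let $n_0$ count the pairs $(i,t)$ with $e_{it}=0$. Let $n_1$ count those with $e_{it}=u\,w_{it}'v^\circ\ne0$. The number of pairs with $w_{it}'v^\circ\ne0$ is $\sum(w_{it}'v^\circ)^2\ge cn$. By Chebyshev's inequality, with probability tending to one,
$$n_0\le2Tc_1nh,\qquad n_1\ge c_2nu,$$
where $c_2$ does not depend on $c_1$. Also $W=W(\operatorname{sgn})=O_p(\sqrt n)=o_p(nh)$. Put $Q^\circ=\sum|e_{it}|$.

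If $\|v\|\le u/(2B)$, a term with $e_{it}\ne0$ equals $|e_{it}|-\operatorname{sgn}(e_{it})w_{it}'v$. A term with $e_{it}=0$ is at least $-Ch$. So
$$Q(v)\ge Q^\circ-Cu\|W\|-Chn_0.$$

Now take $v_*=(u-t_*h)v^\circ$. A term with $e_{it}=0$ is at most $Cu$. A term counted by $n_1$ equals $\rho_h(t_*h)=|e_{it}|-\operatorname{sgn}(e_{it})w_{it}'v_*-\omega h$. Every other term equals $|e_{it}|-\operatorname{sgn}(e_{it})w_{it}'v_*$. So
$$Q(v_*)\le Q^\circ+Cu\|W\|+Cun_0-\omega hn_1.$$

Therefore
$$\inf_{\|v\|\le u/(2B)}Q(v)-Q(v_*)\ge nhu\{\omega c_2-Cc_1-o_p(1)\}.$$
For small $c_1$ this is positive with probability tending to one, and then $\|\hat v\|>u/(2B)$. ∎

### Lemmas

**Lemma 1**

*(a) $\Lambda_T$ is nonincreasing, and $N^{1-T}\le\Lambda_T(N)\le1/N$.*

*(b) $\Lambda_T(2N)\ge2^{-T}\Lambda_T(N)$, and $\Lambda_T((T+1)N)\le2^{1-T}\Lambda_T(N)$.*

*(c) $r_3(N)^{-2}/27\le\Lambda_3(N)\le r_3(N)^{-2}$.*

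*(d) For $T\ge3$ and $N\ge2$, $\ cN^{3-T}r_3(N)^{-2}\le\Lambda_T(N)\le N^{1-T}e^{C\sqrt{\log N}}$.*

*(e) Let $x$ be integer valued with $|x|\le N$, let $\xi$ be an independent fair sign, and put $y=\xi(x+TN)$. Then $P(L(y)=0)=2^{1-T}P(L(x)=0)$ and $P(L(y)=1)\ge2^{-T}P(L(x)=1)$.*

**Proof:** (a) Monotonicity is clear. The constant solutions give $\Lambda(\mu)\ge\sum_x\mu(x)^T\ge N^{1-T}$. The uniform law gives the upper bound, since $x_2$ is determined by the other coordinates.

(b) A law on $[2N]$ gives mass at least $1/2$ to one half of that range, and $L$ is translation invariant. This proves the first inequality. For the second, replace $x$ by $x+TN\zeta$, with $\zeta$ uniform on $\{0,1\}$. Since $|L(x)|<TN$, a solution requires $L(x)=L(\zeta)=0$. The latter holds only when all the $\zeta_t$ agree.

(c) Write $r=r_3(N)$. The uniform law on a progression-free set of size $r$ gives the upper bound.

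For the lower bound, draw $x_1,\dots,x_{3r}$ independently from $\mu$. Let $R$ count the ordered triples of distinct indices with $2x_j=x_k+x_l$. Delete one index from each such triple. Among the survivors each value occurs at most twice, and the set of values has no progression. Hence $3r-R\le2r$. It follows that $r\le ER\le27r^3\Lambda(\mu)$.

(d) The set $G=\{x:\mu(x)\ge1/(2N)\}$ has mass at least $1/2$. Count only the solutions with $x_1,x_2,x_3\in G$ and $x_t=x_1$ for $t\ge4$. This gives $\Lambda(\mu)\ge(2N)^{3-T}\Lambda_3(N)/8$. Now use (c).

The upper bound is Behrend's construction, and it suffices to treat large $N$. Let $k=\lceil\sqrt{\log N}\rceil$ and $b=\lfloor N^{1/k}/T\rfloor$. Among the digit vectors in $\{0,\dots,b-1\}^k$, at least $b^k/(kb^2)\ge Ne^{-C\sqrt{\log N}}$ lie on one sphere. Read them as integers in base $Tb$, and add one, to obtain $A\subset[N]$.

The equation $L=0$ involves no carries, so it makes one digit vector the average of the others. On a sphere this forces them all to be equal. The uniform law on $A$ thus has $\Lambda=(\#A)^{1-T}$.

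(e) We have $L(y)=TN\,L(\xi)+L(\xi x)$ and $|L(\xi x)|<2TN$. If the signs are not all equal, then $|L(\xi)|\ge2$, so $L(y)\ne0$. If they are all equal, then $L(y)=\xi_1L(x)$. ∎

**Lemma 2**

*(a) For $F\in\mathcal F$, $\ p_F(1/N)\ge2^{-T}\Lambda_T(N)$. In particular, $p_F(\delta)\ge c\delta^{T-1}$ for $\delta\le1$.*

*(b) For $T\ge3$ and every $F$, $\ \sup_xP(|e-x|\le\delta)\le Cp_F(\delta)^{1/(T-1)}$.*

*(c) If $F$ has a nonzero absolutely continuous part, then $\liminf_{\delta\to0}p_F(\delta)/\delta>0$.*

**Proof:** (a) With probability at least $2^{-T}$, all $T$ errors fall in the unit interval from the definition of $\mathcal F$. Cut that interval into $N$ equal bins. Conditionally, the bin indices are i.i.d. on $[N]$. If they solve $L=0$, then $|L(\varepsilon)|\le(T-1)/N$. The second claim follows from Lemma 1(a).

(b) Cut the line into bins of length $\delta$, with masses $\mu_j$. By Jensen's inequality,
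$$p_F(\delta)\ge\sum_j\mu_j^T\ge\Big(\sum_j\mu_j^2\Big)^{T-1}.$$
Given the other errors, the event $|e-x|\le\delta$ confines $\varepsilon_2+\varepsilon_3$ to an interval of length $2T\delta$. The sum of their bin indices then has at most $2T+3$ possible values. By Cauchy–Schwarz, each value has probability at most $\sum_j\mu_j^2$.

(c) For some $b>0$, the density of the absolutely continuous part is at least $b$ on a set $G$ of positive measure. Put $\alpha=3^{1-T}/(2T^2)$. By Lebesgue's density theorem, some interval $I$ satisfies $|I\setminus G|\le\alpha|I|$.

Let $\delta\le|I|/3$. The slab $\{x\in I^T:|L(x)|\le T\delta\}$ has volume at least $2\delta(|I|/3)^{T-1}$. To see this, take $x_2,\dots,x_T$ in the middle third of $I$, and $x_1$ within $\delta$ of their mean.

For each $t$, the part of the slab with $x_t\notin G$ has volume at most $2T\delta\alpha|I|^{T-1}$, by integrating first over another coordinate. Removing these $T$ parts gives $p_F(\delta)\ge b^T\delta(|I|/3)^{T-1}$. ∎

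**Lemma 3**

*(a) Let $h=0$, or let $K$ be convexifying. Let $\delta\ge h+\eta$ and $p=p_F(\delta)$. For large $n$, outside an event of probability at most $C/(np^2)$,*
$$Q(v)-Q(0)\ge np(c\|v\|-C\delta)\quad\text{for all }v.$$
*In particular, $\|\hat v\|\le C\delta$ outside that event.*

*(b) Let $K$ be convexifying, $h>0$ and $\eta=0$. Fix $\kappa>0$ with $K\ge K(0)/2$ on $[-\kappa,\kappa]$, and put $p=p_{F_n}(\kappa h/2)$. If $\sqrt n\,p\to\infty$, then $\hat v=O_p(h/(\sqrt n\,p))$.*

**Proof:** (a) If $|e|>\delta$, convexity gives
$$\rho_h(e+\Delta-u)-\rho_h(e+\Delta)\ge-u\operatorname{sgn}(e).$$
If $|e|\le\delta$, the same difference is at least $|u|-2|e+\Delta|-h\ge|u|-5\delta$, because $|x|\le\rho_h(x)\le|x|+h$.

Put $I_{it}=1\{|e_{it}|\le\delta\}$ and $\phi(e)=\operatorname{sgn}(e)1\{|e|>\delta\}$. Since $|w'v|\ge(w'v)^2/(B\|v\|)$ for $v\neq0$,
$$Q(v)-Q(0)\ge\frac{v'\big(\sum I_{it}w_{it}w_{it}'\big)v}{B\|v\|}-5\delta\sum I_{it}-v'W(\phi).$$
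The three sums have means $npH_n$, $nTp$ and $0$, and variances $O(n)$. By Chebyshev's inequality, each is within $\alpha np$ of its mean outside an event of probability $C/(\alpha^2np^2)$. A small constant $\alpha$ gives the claim.

(b) Now let $I_{it}=1\{|e_{it}|\le\kappa h/2\}$. The loss is convex, and $\rho_h''\ge K(0)/h$ on $[-\kappa h,\kappa h]$. So for $\|v\|\le\kappa h/(2B)$,
$$Q(v)-Q(0)\ge-v'W(\rho_h')+\frac{K(0)}{2h}\sum I_{it}(w_{it}'v)^2.$$
With probability tending to one, the last term is at least $cnp\|v\|^2/h$ for all $v$. Also $W(\rho_h')=O_p(\sqrt n)$.

Consider the sphere $\|v\|=Ah/(\sqrt n\,p)$, which lies in the permitted ball for large $n$. The right side is positive on this sphere, with probability close to one when $A$ is large. By convexity, $\hat v$ then lies inside it. ∎

**Lemma 4**

*Let $h=0$ and $V=0$, or let $K$ be convexifying and $V$ have density $K$, independently of $e$. Suppose that under $F_n$ the variable $e+hV$ has a density $\psi_n$ with $\psi_n(0)>0$. Put $\sigma_n=1/(\sqrt n\psi_n(0))$ and $\gamma_n=\gamma(\rho_h')$. Assume that $\psi_n(\sigma_nu)/\psi_n(0)\to1$ uniformly on bounded sets, that $\eta=o(\sigma_n)$, and that $\liminf\gamma_n>0$. Then*
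$$\frac{\hat\beta-\beta_0}{\sigma_n\sqrt{\gamma_n}}\rightsquigarrow\mathcal N(0,S^{-1}/4).$$

**Proof:** We follow the convexity method of Hjort and Pollard (1993) and Knight (1998). Put
$$R(e,u)=\rho_h(e-u)-\rho_h(e)+u\rho_h'(e).$$
Almost surely, this is the expectation over $V$ of $2|e+hV-u|\,1\{e+hV\text{ lies between }0\text{ and }u\}$. Uniformly for $|u|\le C\sigma_n$, it follows that
$$ER(e,u)=2\int_0^u(u-x)\psi_n(x)\,dx=\psi_n(0)\{u^2+o(\sigma_n^2)\},$$
$$ER(e,u)^2\le4u^2P(|e+hV|\le|u|)=O(\sigma_n^2n^{-1/2}).$$

For fixed $v$,
$$\frac{Q(\sigma_nv)-Q(0)}{\sigma_n\sqrt n}=-\frac{v'W(\rho_h')}{\sqrt n}+\frac1{\sigma_n\sqrt n}\sum_{i,t}\{R(e_{it},\sigma_nw_{it}'v-\Delta_{it})-R(e_{it},-\Delta_{it})\}.$$
The last term has mean $v'Hv+o(1)$ and variance $O(n^{-1/2})$.

The Basic Corollary of Hjort and Pollard concerns convex random functions that equal $-v'U_n+v'Hv+o_p(1)$ at each $v$, with $U_n=O_p(1)$ and $H$ positive definite. It states that their minimizers are $H^{-1}U_n/2+o_p(1)$. Thus
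$$\hat v/\sigma_n=H^{-1}W(\rho_h')/(2\sqrt n)+o_p(1).$$
The slope block of the leading term is $S^{-1}W_z(\rho_h')/(2\sqrt n)$, and (III) completes the proof. ∎
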